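\documentclass{elsart}
\usepackage{amsmath,amssymb}

\def\K{\ensuremath{\mathbb{K}}}
\def\M{\ensuremath{\mathsf{M}}}
\def\E{\textsf{Expand}}
\def\D{\textsf{Decomp}}
\def\quo{\mathrm{quo}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\def\proof{\textsc{Proof.} }
\def\foorp{\hfill$\square$}

\begin{document}

\begin{frontmatter}
\title{The Complexity of Basis Conversion \\ for Recurrences of Higher Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study conversions between the monomial basis and a basis given by a
recurrence $F_i=xF_{i-1}+c_{i,1}F_{i-1}+\cdots+c_{i,d}F_{i-d}$ with scalar
$c_{i,j}$; orthogonal polynomials correspond to $d=2$. In degree less than $n$,
and for $2\le d\le n$, both conversions have straight-line complexity
$nd^{\omega-1}$ up to a factor $n^{o(1)}$, where $\omega$ is the exponent of
matrix multiplication. The upper bound saves a factor $d$ over the use of
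transition matrices. For the three-term recurrences $F_i=xF_{i-1}+c_iF_{i-d}$,
the complexity in the worst case over $d$ is $n^{\omega/2+o(1)}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\K$ be a field and let $d\ge1$. Given elements $c_{i,j}$ of $\K$, set
$F_i=0$ for $i<0$, $F_0=1$ and
\begin{equation}\label{eq:rec}
F_i=xF_{i-1}+c_{i,1}F_{i-1}+\cdots+c_{i,d}F_{i-d}\qquad(i\ge1).
\end{equation}
Each $F_i$ is monic of degree $i$, so these polynomials form a basis of
$\K[x]$. (A non-zero factor $a_i$ in front of $x$ can be removed by rescaling.)
Orthogonal polynomials are obtained for $d=2$. For larger $d$ and non-zero
$c_{i,d}$, one gets the polynomials that are orthogonal with respect to $d-1$
linear forms, called $(d-1)$-orthogonal or multiple
orthogonal~\cite{Iseghem87,Maroni89}. We put no condition on the $c_{i,j}$. We
also consider the \emph{lacunary} recurrences
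\begin{equation}\label{eq:lac}
F_i=xF_{i-1}+c_iF_{i-d},
\end{equation}
which define the symmetric families of that theory~\cite{DoMa92}.

The two base changes in degree less than $n$ are the following.

\medskip
\begin{description}
\item[Expansion Problem ($\E_n$).] From the recurrence and
$\alpha_0,\dots,\alpha_{n-1}$, find the monomial coefficients of
$A=\sum_{i<n}\alpha_iF_i$.
\item[Decomposition Problem ($\D_n$).] From the recurrence and the monomial
coefficients of $A$, find $\alpha_0,\dots,\alpha_{n-1}$.
\end{description}

\medskip
For orthogonal polynomials, Bostan, Salvy and Schost~\cite{BoSaSc08} solve both
problems in time nearly linear in the size of the input. We ask whether this
remains possible when the order $d$ grows. The input has size about $dn$
for~\eqref{eq:rec}, and $O(n)$ for~\eqref{eq:lac}. In both cases, the answer
turns out to be governed by matrix multiplication.

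We write $\M(n)$ for the cost of a product of polynomials of degree less than
$n$. We assume that $\M(n)/n$ is non-decreasing and that $\M(2n)=O(\M(n))$; one
may take $\M(n)=O(n\log(n)\log\log(n))$~\cite{CaKa91}. We write $\omega$ for the
exponent of matrix multiplication over $\K$, and we fix $\theta>2$ such that
$n\times n$ matrices can be multiplied in $O(n^\theta)$ operations. Any
$\theta>\omega$ will do. Both kinds of products use bilinear algorithms.

\begin{Theorem}\label{th:upper}
Let $1\le d\le n$ and $n\ge2$.
\begin{enumerate}
\item[(a)] For recurrence~\eqref{eq:rec}, Problems $\E_n$ and $\D_n$ can be
solved in $O(d^{\theta-1}\M(n)\log(n))$ operations in $\K$, for up to $d$ input
vectors at once.
\item[(b)] After a precomputation of that cost, which depends only on the
recurrence, each further vector takes $O(d\,\M(n)\log(n))$ operations.
\item[(c)] For recurrence~\eqref{eq:lac}, both problems can be solved in
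$O(\min(d,n/d)^{\theta-2}\,\M(n)\log(n))$ operations.
\end{enumerate}
\end{Theorem}

The next theorem shows that each of these estimates is optimal up to a factor
$n^{o(1)}$, when $\theta$ tends to $\omega$. It concerns straight-line programs
with operations $+,-,\times,/$ and arbitrary constants from $\K$.

\begin{Theorem}\label{th:lower}
Let $n$ be large enough. The following bounds hold for both $\E_n$ and $\D_n$,
with absolute implied constants.
\begin{enumerate}
\item[(a)] For $2\le d\le n$, a program whose inputs are the $c_{i,j}$
of~\eqref{eq:rec} and one vector performs $\Omega(nd^{\omega-1})$ operations.
This bound already holds for one suitable coefficient of $F_{n-1}$.
\item[(b)] For $1\le d\le n$, if the $c_{i,j}$ are fixed and algebraically
independent over the prime field, a program whose input is one vector performs
$\Omega(dn)$ operations.
\item[(c)] For $6\le d\le n/2$, a program whose inputs are the $c_i$
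of~\eqref{eq:lac} and one vector performs $\Omega(n\min(d,n/d)^{\omega-2})$
operations.
\end{enumerate}
\end{Theorem}

Thus the hardest lacunary case is $d\approx\sqrt n$, where the complexity is
$n^{\omega/2+o(1)}$. In particular, \emph{the three-term
recurrences~\eqref{eq:lac} admit conversions of cost $n^{1+o(1)}$ for all $d$ if
and only if $\omega=2$.} The bound $\omega\le9/4$ announced in~\cite{OpenAI26}
gives $n^{9/8+o(1)}$ over $\mathbb{C}$.

For $d=n$, the polynomial $F_{n-1}$ is the characteristic polynomial of a
general Hessenberg matrix with unit subdiagonal. Its value at a point takes
$O(n^2)$ operations, but Theorem~\ref{th:lower} shows that one of its
coefficients takes $\Omega(n^\omega)$.

\paragraph*{Previous work.}
For orthogonal polynomials, the expansion algorithm of cost $O(\M(n)\log(n))$
goes back to~\cite{DrHeRo97,PoStTa98}. It multiplies $2\times2$ transition
matrices along a binary tree. In~\cite{BoSaSc08}, decomposition is reduced to
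transposed expansion through the Hankel matrix of moments. For bounded $d$, we
do not improve on this cost.

The closest general result we know is due to De Sa, Gu, Puttagunta, R\'e and
Rudra~\cite{DeSa18}, who use $d\times d$ transition matrices. Up to logarithmic
factors, they spend $d^{\theta}n$ operations on precomputation and $d^2n$ on
each vector. Their recurrences may have polynomial coefficients, with about
$d^2n$ parameters in all. For~\eqref{eq:rec}, Theorem~\ref{th:upper} divides
both costs by $d$.

At the other end of the range, characteristic polynomials of dense matrices are
computed in $O(n^\theta)$ operations~\cite{NePe21}. The classical lower bound
for that problem goes through the determinant~\cite{BaSt83}, so it does not
apply to Hessenberg matrices. We know of no earlier lower bound in terms of
$\omega$ for~\eqref{eq:rec} or~\eqref{eq:lac}.

Several of our tools are borrowed. Lemma~\ref{lem:quo} extends Euler's identity
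on continuants, and is a polynomial form of the known structure of inverses of
Hessenberg matrices~\cite{Ikebe79}. Lemma~\ref{lem:batch} comes from work on
matrices of large displacement rank~\cite{BoJeSc08,BoJeMoSc17}. The dual basis
of Section~\ref{sec:decomp} consists of generalized Horner
polynomials~\cite{KaOl97}. The splitting of~\eqref{eq:lac} into $d$ families
related by bidiagonal matrices is classical~\cite{DoMa92,ApKaIs00}.

\paragraph*{Main ideas.}
A transition matrix for $\ell$ steps of~\eqref{eq:rec} holds $d^2$ polynomials
of degree about $\ell$, although it depends on only $d\ell$ parameters. We never
form it. The polynomials needed to propagate the recurrence are Euclidean
quotients $\quo(UV,P)$, where $P$ is fixed and $U$, $V$ range over two lists of
$O(d)$ polynomials. We store these lists, and merge them by structured matrix
multiplication (Section~\ref{sec:expand}). The same identity yields a dual
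basis, so that decomposition follows by transposition, as in~\cite{BoSaSc08}
(Section~\ref{sec:decomp}). The lacunary case reduces to $d$ conversions of size
$n/d$ in a common basis (Section~\ref{sec:lac}).

For the lower bounds (Section~\ref{sec:lower}), we find many independent matrix
products in a Taylor coefficient of the conversion map. This coefficient has
order three for~\eqref{eq:rec} and order two for~\eqref{eq:lac}. Sch\"onhage's
asymptotic sum inequality then gives the estimates.

\section{Expansion Problem}\label{sec:expand}

In this section and the next, we pad the data with zeros so that $n$ is a power
of two and $F_n$ is defined.

\paragraph*{Associated polynomials.}
Consider the graph on $\{0,\dots,n\}$ with an edge $k\to l$ whenever
$0<l-k\le d$. Its weight is $w_{k,l}=x+c_{l,1}$ if $l=k+1$, and
$w_{k,l}=c_{l,l-k}$ otherwise; we put $w_{k,l}=0$ when there is no edge. The
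weight of a path is the product of the weights of its edges. Let $F_{s,t}$ be
the sum of the weights of the paths from $s$ to $t$. It is monic of degree $t-s$
for $s\le t$, and zero for $s>t$. Sorting paths by their last edge gives
$F_{0,i}=F_i$.

Reversing the edges and renaming $i$ as $n-i$ produces a graph of the same kind.
We call the corresponding recurrence the \emph{mirror} of~\eqref{eq:rec}.

\begin{Lemma}\label{lem:quo}
For all $k$ and $l$ in $\{s,\dots,t\}$, we have
$F_{k,l}=\quo(F_{s,l}F_{k,t},\,F_{s,t})$.
\end{Lemma}

\proof We must show that $R=F_{s,l}F_{k,t}-F_{s,t}F_{k,l}$ has degree less than
$t-s$. If $k=s$ or $l=t$, then $R=0$. Otherwise, $R$ is the minor of
${\bf N}=[F_{i,j}]_{s\le i,j\le t}$ on rows $s,k$ and columns $l,t$. The matrix
${\bf N}$ has determinant $1$, and its inverse is
${\bf I}-[w_{i,j}]_{s\le i,j\le t}$. By Jacobi's identity on complementary
minors, $\pm R$ is a minor of order $t-s-1$ of this inverse, whose entries have
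degree at most one. \foorp

Let now $t-s=2\ell$, $m=s+\ell$ and $e=\min(d,\ell)+1$. A path from $s$ to a
vertex $l\in[m,t]$ has exactly one edge $i\to k$ with $i<m\le k$. Hence
$$F_{s,l}=\sum_{k=m}^{m+e-1}W_kF_{k,l},\qquad\text{where}\quad
W_k=\sum_{i=m-e+1}^{m-1}F_{s,i}\,w_{i,k}.$$
On polynomials of degree at most $\ell$, define the $\K$-linear map
\begin{equation}\label{eq:phi}
\Phi_{s,t}(A)=\sum_{k=m}^{m+e-1}W_k\,\quo(AF_{k,t},\,F_{m,t}).
\end{equation}
Lemma~\ref{lem:quo}, applied to the interval $[m,t]$, shows that
\begin{equation}\label{eq:shift}
\Phi_{s,t}(F_{m,l})=F_{s,l}\qquad(m\le l\le t).
\end{equation}
With fast Euclidean division, one evaluation of~\eqref{eq:phi} takes
$O(e\,\M(\ell))$ operations. Several evaluations can share part of the work, by
the following result of~\cite{BoJeSc08,BoJeMoSc17}. We include a proof of the
form that we need.

\begin{Lemma}\label{lem:batch}
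Let $P$ be monic of degree $\ell\ge1$, let $e\le\ell+1$, and let $A_i,V_i,W_i$
have degree at most $\ell$ for $1\le i\le e$. The $e$ polynomials
$\sum_kW_k\,\quo(A_iV_k,P)$ can be computed in $O(e^{\theta-1}\M(\ell))$
operations, by an algorithm that is linear in the $A_i$.
\end{Lemma}

\proof Put $\tilde V_k=\quo(x^\ell V_k,P)$. Expanding at infinity gives
$\quo(A_iV_k,P)=\quo(A_i\tilde V_k,x^\ell)$. After reversing the order of the
coefficients in all polynomials and renaming them, we have to compute the sums
$\sum_k(A_iV_k\bmod x^N)W_k$, with $N=\ell+1$. Multiplying the $A_i$ by a power
of $x$ and adding zero polynomials, we may assume that $N$ and $e\le N$ are
powers of two, all degrees being less than $N$.

We compute more generally $({\bf AV}\bmod x^\nu){\bf W}$. Here ${\bf W}$ is the
column of the $W_k$, the matrices ${\bf A}$ and ${\bf V}$ have sizes $e\times g$
and $g\times e$ and degree less than $\nu$, and $g\nu=N$. Initially $g=1$.
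Cutting its entries into slices of length $\nu$ turns ${\bf W}$ into an
$e\times g$ matrix of degree less than $\nu$.

If $g=e$, two matrix products suffice, for a cost of $O(e^\theta\M(N/e))$.
Otherwise, write ${\bf A}={\bf A}_0+x^{\nu/2}{\bf A}_1$ and
${\bf V}={\bf V}_0+x^{\nu/2}{\bf V}_1$, with degrees less than $\nu/2$. Then
$${\bf AV}\bmod x^\nu={\bf A}_0{\bf V}_0+x^{\nu/2}\left(
\begin{bmatrix}{\bf A}_0&{\bf A}_1\end{bmatrix}
\begin{bmatrix}{\bf V}_1\\{\bf V}_0\end{bmatrix}\bmod x^{\nu/2}\right).$$
The second term is an instance with parameters $(2g,\nu/2)$. For the first one,
${\bf A}_0({\bf V}_0{\bf W})$ takes $2e/g$ products of $g\times g$ matrices of
degree $O(\nu)$, that is, $O(eg^{\theta-2}\M(N))$ operations. Since $\theta>2$,
the sum over $g=1,2,4,\dots,e$ is $O(e^{\theta-1}\M(N))$. \foorp

\paragraph*{The tree of borders.}
The \emph{border} of an interval $[s,t]$ consists of the polynomials
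$$F_{s,t-j}\quad\text{and}\quad F_{s+j,t},\qquad 0\le j\le\min(d,t-s).$$
We compute the borders of all intervals obtained by repeatedly halving $[0,n]$,
starting from those of length one.

Suppose that the borders of $[s,m]$ and $[m,t]$ are known. They contain all the
$F_{s,i}$ and $F_{k,t}$ that occur in the definition of $\Phi_{s,t}$. The $W_k$
follow from one shift by $x$ and one product of scalar matrices of sizes at most
$e\times e$ and $e\times\ell$, in $O(e^{\theta-1}\ell)$ operations.

Consider now the polynomials $F_{s,l}$ of the border of $[s,t]$. Those with
$l<m$ belong to the border of $[s,m]$. There are at most $e$ others, and
by~\eqref{eq:shift} they are images under $\Phi_{s,t}$ of polynomials in the
border of $[m,t]$. Lemma~\ref{lem:batch} computes them in
$O(e^{\theta-1}\M(\ell))$ operations. The polynomials $F_{s+j,t}$ are obtained
in the same way from the mirror recurrence.

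As $e\le2d$, each level costs $O(d^{\theta-1}\M(n))$, and the whole tree costs
$O(d^{\theta-1}\M(n)\log(n))$.

\paragraph*{Expansion.}
Let $A_{s,t}=\sum_{s\le l<t}\alpha_lF_{s,l}$, so that $A=A_{0,n}$.
Equation~\eqref{eq:shift} gives
$$A_{s,s+1}=\alpha_s,\qquad A_{s,t}=A_{s,m}+\Phi_{s,t}(A_{m,t}),$$
which is the algorithm of Figure~\ref{fig:expand}. Once the tree is known, one
vector takes $O(d\,\M(n))$ operations per level. For $d$ vectors, we call
Lemma~\ref{lem:batch} $\lceil d/e\rceil$ times at each node, for a cost of
$O(d^{\theta-1}\M(n))$ per level. This proves parts (a) and (b) of
Theorem~\ref{th:upper} for $\E_n$.

\begin{figure}[t]
\begin{center}\fbox{\begin{minipage}{10cm}
\begin{center}$\underline{\E({\bf c},\alpha,n)}$\end{center}
\textbf{Input:} ${\bf c}=(c_{i,j})$ and $\alpha_0,\dots,\alpha_{n-1}$\\
\textbf{Output:} $\sum_{i<n}\alpha_iF_i$
\begin{tabbing}
\quad\=\quad\=\kill
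compute the tree of borders and the $W_k$ of each node\\
{\bf for} $s=0,\dots,n-1$ {\bf do} $A_{s,s+1}\leftarrow\alpha_s$\\
{\bf for} $\ell=1,2,4,\dots,n/2$ {\bf do}\\
\>{\bf for} $s=0,2\ell,\dots,n-2\ell$ {\bf do}\\
\>\>$A_{s,s+2\ell}\leftarrow A_{s,s+\ell}+\Phi_{s,s+2\ell}(A_{s+\ell,s+2\ell})$\\
{\bf return} $A_{0,n}$
\end{tabbing}
\end{minipage}}\end{center}
\caption{Expansion for a recurrence of order $d$}\label{fig:expand}
\end{figure}

\section{Decomposition Problem}\label{sec:decomp}

In general, no single linear form makes the $F_i$ orthogonal to each other.
However, they are biorthogonal to the mirror family. For $B\in\K[x]$, let $L(B)$
be the coefficient of $x^{-1}$ in the expansion of $B/F_n$ at infinity, and let
$G_k=F_{k+1,n}$.

\begin{Lemma}\label{lem:dual}
For $0\le k,l<n$, we have $L(F_lG_k)=\delta_{k,l}$.
\end{Lemma}

\proof Sorting paths by their first edge gives
\begin{equation}\label{eq:first}
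F_{k,l}=\delta_{k,l}+\sum_{j>k}w_{k,j}F_{j,l},\qquad
F_{k,n}=\sum_{j>k}w_{k,j}F_{j,n}.
\end{equation}
Multiply the second equality by $F_l$ and take quotients by $F_n$. The only
non-constant weight in it is $w_{k,k+1}$, and
$\quo(xB,F_n)=x\,\quo(B,F_n)+L(B)$ for all $B$. Lemma~\ref{lem:quo} on $[0,n]$
thus yields
$$F_{k,l}=L(F_lG_k)+\sum_{j>k}w_{k,j}F_{j,l}.$$
It remains to compare with the first equality in~\eqref{eq:first}. \foorp

\paragraph*{Proof of Theorem~\ref{th:upper}(a,b) for $\D_n$.}
By Lemma~\ref{lem:dual}, $\alpha_k=L(AG_k)$. Hence $\alpha={\bf G}^tv$, where
$v=(L(x^iA))_{i<n}$ and column $k$ of ${\bf G}$ holds the coefficients of $G_k$.
The vector $v$ is read off the expansion of $A/F_n$ in $O(\M(n))$ operations,
and $F_n$ belongs to the border of $[0,n]$.

The polynomials $G_{n-1},\dots,G_0$ are the first $n$ members of the mirror
family. Section~\ref{sec:expand} therefore gives linear algorithms that multiply
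${\bf G}$ by one vector, or by $d$ vectors. By the transposition
principle~\cite[Th.~13.20]{BuClSh97}, the products by ${\bf G}^t$ have the same
costs, up to $O(n)$ operations per vector. \foorp

\section{Lacunary Recurrences}\label{sec:lac}

We turn to~\eqref{eq:lac}, with $n=md$ after padding. By induction,
$F_{jd+r}=x^rP^{(r)}_j(x^d)$ for $0\le r<d$, where $P_j^{(r)}(y)$ is monic of
degree $j$. Let $P^{(r)}$ be the column $(P^{(r)}_j)_{0\le j<m}$, and put
$P=P^{(d-1)}$. Let ${\bf L}_r$ be the $m\times m$ lower bidiagonal matrix with
unit diagonal and entry $-c_{jd+r}$ in position $(j,j-1)$.
Recurrence~\eqref{eq:lac} reads
$${\bf L}_rP^{(r)}=P^{(r-1)}\quad(1\le r<d),\qquad
({\bf L}_0P^{(0)})_j=yP_{j-1}\quad(1\le j<m).$$
With ${\bf\Lambda}={\bf L}_0{\bf L}_1\cdots{\bf L}_{d-1}$, we deduce
\begin{equation}\label{eq:P}
P_0=1,\qquad({\bf\Lambda}P)_j=yP_{j-1}\quad(1\le j<m).
\end{equation}
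The matrix ${\bf\Lambda}$ is unit lower triangular, with at most $e=\min(d,m)$
non-zero subdiagonals. Thus~\eqref{eq:P} is a recurrence of the
form~\eqref{eq:rec}, of order $e$.

Write $A=\sum_{r<d}x^rA_r(x^d)$, and let $\alpha^{(r)}$ be the row
$(\alpha_{jd+r})_{j<m}$. Then
\begin{equation}\label{eq:Ar}
A_r=\beta^{(r)}P,\qquad\text{where}\quad
\beta^{(r)}=\alpha^{(r)}{\bf L}_{r+1}\cdots{\bf L}_{d-1}.
\end{equation}

\paragraph*{Proof of Theorem~\ref{th:upper}(c).}
We obtain ${\bf\Lambda}$ and the $\beta^{(r)}$ by binary splitting on $r$. For
an interval $[a,b)$ of length $t$, we compute ${\bf L}_a\cdots{\bf L}_{b-1}$ and
the rows $\alpha^{(r)}{\bf L}_{r+1}\cdots{\bf L}_{b-1}$, for $a\le r<b$. To
merge two halves, the matrix and the rows of the first one are multiplied by the
matrix of the second one.

With $u=\min(t,m)$, these matrices are block bidiagonal, with $O(m/u)$ blocks of
size $u$. A merge thus costs $O(tmu^{\theta-2})$, and the total is
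$O(ne^{\theta-2}\log(n))$. Conversely, the $\alpha^{(r)}$ are recovered from the
$\beta^{(r)}$ by undoing the merges from the root down. Block substitution does
this at the same cost.

By~\eqref{eq:Ar}, what remains is to perform $d$ conversions of size $m$ in the
basis~$P$. We apply part (a) to $\lceil d/e\rceil$ groups of at most $e$
vectors. This takes $O(de^{\theta-2}\M(m)\log(n))$ operations, which is
$O(e^{\theta-2}\M(n)\log(n))$. \foorp

\section{Lower Bounds}\label{sec:lower}

Extending $\K$ does not change $\omega$, so we take $\K$ algebraically closed. A
tensor has \emph{border rank} at most $R$ if it lies in the Zariski closure of
the tensors of rank at most $R$. Border rank cannot increase under linear
substitutions or limits. An operation is \emph{non-scalar} if it is a
multiplication or division other than by a constant. We use two classical
theorems; see~\cite[Chap.~7, 15, 20]{BuClSh97} for them and for the facts just
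recalled.
\begin{itemize}
\item If a rational function is computed with $S$ non-scalar operations, then
$3S$ suffice for all its partial derivatives (Baur and Strassen~\cite{BaSt83}).
\item The direct sum of $p$ independent products of $e\times e$ matrices has
border rank at least $pe^\omega$ (Sch\"onhage~\cite{Schonhage81}).
\end{itemize}

The next lemma is a version of Strassen's elimination of
divisions~\cite{Strassen73}. It also applies at points where the program divides
by zero.

\begin{Lemma}\label{lem:taylor}
Let a polynomial map $f$ be computed with $S$ non-scalar operations, and let
$\xi$ be any point.
\begin{enumerate}
\item[(i)] The bilinear map $(u,v)\mapsto[\sigma\tau]\,f(\xi+\sigma u+\tau v)$
has border rank at most $2S$.
\item[(ii)] If $f$ has one component, the trilinear form
$(u,v,w)\mapsto[\sigma\tau\rho]\,f(\xi+\sigma u+\tau v+\rho w)$ has border rank
at most $6S$.
\end{enumerate}
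\end{Lemma}

\proof Suppose first that no divisor of the program vanishes at $\xi$. Modulo
$\sigma^2$ and $\tau^2$, each intermediate result $g$ expands as
$g_0+\sigma g_1(u)+\tau g_1(v)+\sigma\tau g_2(u,v)$, with $g_1$ linear and $g_2$
bilinear; for inputs and constants, $g_2=0$. We have
$$(gh)_2=g_0h_2+h_0g_2+g_1(u)h_1(v)+h_1(u)g_1(v).$$
When $h_0\ne0$, this identity can be solved for $g_2$, which handles divisions.
So each non-scalar operation requires two more forms of rank one to span all the
$g_2$, and the rank is at most $2S$. The points $\xi$ considered are dense, and
the bilinear map depends polynomially on $\xi$. This proves (i). For (ii), apply
(i) to the gradient of $f$. \foorp

\paragraph*{Proof of Theorem~\ref{th:lower}(a).}
Assume $n\ge23$, and put
$$e=\min\left(\left\lfloor\frac d2\right\rfloor,
\left\lfloor\frac{n-1}{22}\right\rfloor\right),\qquad
p=\left\lfloor\frac{n-1}{22e}\right\rfloor,\qquad N=16ep,\qquad\kappa=3e+3.$$
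Then $e=\Theta(d)$, $p=\Theta(n/d)$ and $N+\kappa\le n-1$. We apply
Lemma~\ref{lem:taylor}(ii) to the output of index $n-1-\kappa$, at the point
where all $c_{i,j}$ vanish and the input vector is $(0,\dots,0,1)$. The three
directions only change the weights of some edges of length at least two, which
we call \emph{jumps}.

Divide $[0,N]$ into $p$ consecutive groups of four \emph{zones}, each zone being
an interval of length $4e$. Each group has its own three $e\times e$ matrices of
variables $X,Y,Z$, with indices in $\{0,\dots,e-1\}$. Counting vertices from the
start of the zone, the first zone of the group receives the jumps
$$\begin{array}{rcll}
i&\to&e+j+1&\quad\text{of weight }\sigma X_{i,j},\\
e+j'&\to&2e+k+1&\quad\text{of weight }\tau Y_{j',k},\\
2e+k'&\to&3e+i'+1&\quad\text{of weight }\rho Z_{k',i'}.
\end{array}$$
Their lengths lie between $2$ and $2e\le d$. The second zone receives only the
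$X$-jumps, with opposite weights. The third and fourth zones likewise receive
only the $Y$-jumps and only the $Z$-jumps, with opposite weights. All other
$c_{i,j}$ stay zero. We compute modulo $\sigma^2,\tau^2,\rho^2$.

The polynomial $F^\star=z^NF_N(1/z)$ is a sum over the sets of jumps that lie on
a common path. Each jump contributes its weight times $z^{\text{length}}$. No
jump passes over the end of a zone, so $F^\star$ is a product of one factor per
zone.

In a first zone, an $X$-jump and a $Y$-jump exclude each other exactly when
$j\ge j'$. A $Y$-jump and a $Z$-jump do so exactly when $k\ge k'$. An $X$-jump
and a $Z$-jump never do. Let $\sigma\bar X$, $\tau\bar Y$, $\rho\bar Z$ be the
total contributions of the single jumps of each type. Let $\sigma\tau U$ be that
of the pairs with $j\ge j'$, let $\tau\rho V$ be that of the pairs with
$k\ge k'$, and let $\sigma\tau\rho T$ be that of the triples satisfying both
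inequalities. By inclusion-exclusion, the factor of the first zone is
$$(1+\sigma\bar X)(1+\tau\bar Y)(1+\rho\bar Z)-\sigma\tau U(1+\rho\bar Z)
-\tau\rho V(1+\sigma\bar X)+\sigma\tau\rho T.$$
The other three zones contribute
$(1-\sigma\bar X)(1-\tau\bar Y)(1-\rho\bar Z)$. The factor of the whole group is
therefore
$$1-\sigma\tau U-\tau\rho V+\sigma\tau\rho T.$$
All its terms other than $1$ are multiples of $\tau$, so different groups do not
interact:
\begin{equation}\label{eq:sum}
[\sigma\tau\rho]\,F^\star=-[\sigma\tau\rho]\,\frac1{F^\star}
=\sum_{\text{groups}}T.
\end{equation}

We have $F_i=x^{i-N}F_N$ for $i\ge N$. For $\E_n$, the chosen output is a
coefficient of $F_{n-1}$, and it equals $[z^\kappa]F^\star$. For $\D_n$, the
outputs $\alpha_N,\dots,\alpha_{n-1}$ are the coefficients of
$\quo(x^{n-1},F_N)$, so the chosen one equals $[z^\kappa](1/F^\star)$.
By~\eqref{eq:sum}, in both cases the trilinear form is, up to sign, the direct
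sum of $p$ copies of $[z^\kappa]T$.

A triple of jumps has total length $\kappa+(j-j')+(k-k')+(i'-i)$. Hence
$$[z^\kappa]T=\sum_{\substack{j\ge j',\ k\ge k'\\ i-i'=(j-j')+(k-k')}}
X_{i,j}\,Y_{j',k}\,Z_{k',i'}.$$
Multiply $X_{i,j}$ by $\varepsilon^j$, $Y_{j',k}$ by $\varepsilon^{k-j'}$ and
$Z_{k',i'}$ by $\varepsilon^{-k'}$. Each term is multiplied by
$\varepsilon^{(j-j')+(k-k')}$. At $\varepsilon=0$, only the terms with $j=j'$,
$k=k'$ and $i=i'$ remain, and their sum is the trace of $XYZ$. This is the
tensor of matrix multiplication, so $6S\ge pe^\omega=\Omega(nd^{\omega-1})$.
\foorp

\paragraph*{Proof of Theorem~\ref{th:lower}(b).}
The field generated by the constants of the program contains the entries of the
conversion matrix and of its inverse. It thus contains the coordinates of
$F_i-xF_{i-1}$ in the basis $(F_j)$, that is, the $c_{i,j}$ with $i<n$ and
$j\le\min(i,d)$. There are at least $d(n-1)/2$ of them, and they are
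algebraically independent. The program needs as many constants, and an operation
reads at most two. \foorp

\paragraph*{Proof of Theorem~\ref{th:lower}(c).}
We first recall that a generic unit lower triangular matrix of size $h$ is a
product of $h-1$ unit lower bidiagonal matrices that depend rationally on it.
Indeed, let $B_t$ be the affine space of unit lower triangular matrices that
vanish below the $t$-th subdiagonal, with rows numbered from $0$. Map
$(\lambda_t,\dots,\lambda_{h-1})\in\K^{h-t}$ and ${\bf Q}'\in B_{t-1}$ to the
matrix ${\bf Q}\in B_t$ with rows
$${\bf Q}_j={\bf Q}'_j\quad(j<t),\qquad
{\bf Q}_j={\bf Q}'_j+\lambda_j{\bf Q}'_{j-1}\quad(j\ge t).$$
The relation $Q_{j,j-t}=\lambda_jQ'_{j-1,j-t}$ recovers the $\lambda_j$ and
${\bf Q}'$ row by row. Source and target have the same dimension, so this map is
birational. Induction on $t$ gives the factorization.

Let $m=\lfloor n/d\rfloor\ge2$. We set the input coordinates of index at least
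$md$ to zero and use the notation of Section~\ref{sec:lac}. Put
$q=\min(\lfloor d/6\rfloor,\lfloor m/2\rfloor)$ and $h=2q$. Form
$\lfloor d/(3h)\rfloor$ disjoint groups of $3h$ consecutive indices $r$. To each
group, attach its own block diagonal matrix ${\bf Q}$ of size $m$, made of
$\lfloor m/h\rfloor$ generic unit lower triangular blocks of size $h$ and
completed by the identity.

In each group, choose the first $h$ matrices ${\bf L}_r$ with product
${\bf Q}^{-1}$, the next $h$ equal to the identity, and the last $h$ with product
${\bf Q}$. Outside the groups, take ${\bf L}_r={\bf I}$. This makes the $c_i$
rational functions of the matrices ${\bf Q}$. We have ${\bf\Lambda}={\bf I}$, so
$P_j=y^j$ by~\eqref{eq:P}. For $r$ in the middle third of a group,
\eqref{eq:Ar} now says that the row of coefficients of $A_r$ is
$\alpha^{(r)}{\bf Q}$.

Differentiate this identity with respect to the matrices ${\bf Q}$, at a point
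where the $c_i$ are defined. By the chain rule, the bilinear map of
Lemma~\ref{lem:taylor}(i) for $\E_n$ restricts to
$$({\bf X},(\alpha^{(r)})_r)\mapsto(\alpha^{(r)}{\bf X})_r,$$
independently in each group. Here ${\bf X}$ is block diagonal with arbitrary
strictly lower triangular blocks. The same holds for $\D_n$, since the
derivative of ${\bf Q}^{-1}$ also ranges over all such ${\bf X}$.

Keep the lower left $q\times q$ corner of each block, and $q$ values of $r$ in
each group. This leaves
$\lfloor d/(3h)\rfloor\lfloor m/h\rfloor=\Omega(n/q^2)$ independent products of
$q\times q$ matrices. Hence $2S=\Omega(nq^{\omega-2})$, and
$q=\Theta(\min(d,n/d))$. \foorp

\end{document}
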